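# One Martingale for Count-Min and Count Sketch on Independent Case-Control Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The `SkSES` framework of Kockan et al. searches for disease-associated SNPs inside a secure enclave by sketching the differences between case and control allele counts. Its main theorem gives the size at which a count-min sketch or a count sketch retains every SNP with a large difference, assuming independent alleles. The original proof bounds two tail norms of the data and applies a separate worst-case theorem to each sketch.

We give a short proof that covers both sketches at once. The count differences of unassociated SNPs are independent and centered, so they cancel in a bucket whether or not the sketch gives them random signs. What remains is one expectation and one application of Azuma's inequality.

**Results:** Consider $n$ SNPs, of which $k$ are associated, with $m$ case and $m$ control vectors and average background allele frequency $\rho$. In the original regime ($\rho$ constant and $n\gg m$, quantified as $n=\Omega(m\log n)$), depth $O(\log n)$ gives error at most $\epsilon m$ on all SNPs with probability $1-1/n$. Width $O(k+n\rho/(\epsilon^2m))$ suffices for count sketch, and width $O(k/\epsilon+n\rho/(\epsilon^2m))$ for count-min. The argument recovers both original bounds and improves the one for count-min. The original statement leaves the terms in $k$ implicit. We show that, for count-min, $k/\epsilon$ cannot be replaced by $k$.

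## 1 Introduction

Genome-wide association studies examine tens of millions of SNPs, and a secure enclave has too little memory to hold a counter for each. `SkSES` [1] therefore keeps a sketch of the vector $\mathbf F$ of case-minus-control allele counts and extracts from it a list of candidates for exact testing. It offers two data structures: the count-min sketch [2], with the bias correction of Deng and Rafiei [4], and the count sketch [3]. Theorem 2 of [1] states how large each must be so that no candidate is lost.

The two sketches are usually analyzed separately. The error of a count-min row is bounded through the $\ell_1$ norm of the input, while random signs give an $\ell_2$ bound for count sketch. In each case a Chernoff bound then handles the median of the rows. Larsen, Pagh and Tětek [5] give concise first and second moment calculations of this kind, and Minton and Price [6] sharpen the $\ell_2$ bound for fully random hashing. Chen and Zhang [7] treat inputs clustered around a common value. These guarantees concern a fixed input, so [1] must also prove that the $\ell_1$ and $\ell_2$ tails of the random vector $\mathbf F$ are small with high probability.

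In this paper, we average over the data and the hash functions together. The data supply the cancellation that otherwise comes from the signs, so one variance calculation serves both sketches. The obstacle is that all rows read the same data and are therefore dependent. However, a given input bit lands in the queried bucket of a row with probability only $1/w$, where $w$ is the width. Revealing the bits first and the hash functions last thus gives a martingale with small steps, which controls the data and the median together.

Several ingredients are borrowed. The linear expression for the error of a row, and the separate treatment of large coordinates, are standard [2, 3, 5]. The variance of an unassociated count is also the starting point in [1]. The martingale is an instance of the method of bounded differences [9, 10, 11]. Chung, Mitzenmacher and Vadhan [8] showed, in a different model, that randomness in the data can compensate for weak hashing. Deng and Rafiei [4] observed that corrected count-min has about the same variance as count sketch. That calculation needs uncorrelated collisions, which pairwise independent hashing does not guarantee and which we do not use.

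## 2 Methods

### 2.1 Setup

We work in the model of [1].

**Definition 1. Finding candidate dimensions.**

**Input:** Independent bits $V_{\ell,j}$, for $\ell\in[2m]$ and $j\in[n]$. Indices $\ell\le m$ are cases and the others are controls. Let
$$\mathbf F[j]=\sum_{\ell\le m}V_{\ell,j}-\sum_{\ell>m}V_{\ell,j},$$
so that $|\mathbf F[j]|\le m$. A set $T$ of $k$ dimensions, $1\le k<n$, consists of *targets*, whose bits have mean $\rho_{j1}$ in cases and $\rho_{j2}$ in controls. The other dimensions form the *low-significance* set $I$, and their bits have mean $\rho_j$ in both groups. Let $\rho=\frac1{n-k}\sum_{j\in I}\rho_j$.

**Querying:** Given $0<\epsilon<c\le1$, a dimension $i$ is a *candidate* if $|\mathbf F[i]|\ge cm$. The query returns every $i$ whose estimate satisfies $|\hat{\mathbf F}[i]|\ge(c-\epsilon)m$.

### 2.2 The Two Sketches

A sketch has $d$ rows of width $w$. Row $q$ has a pairwise independent hash function $h_q:[n]\to[w]$ and signs $g_q:[n]\to\{-1,1\}$. The pairs $(h_q,g_q)$ are independent of one another and of the data. The bucket of dimension $i$ in row $q$ holds
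$$A_q(i)=\sum_{j:\,h_q(j)=h_q(i)}g_q(j)\mathbf F[j].$$

- In **count sketch**, row $q$ estimates $\mathbf F[i]$ by $g_q(i)A_q(i)$.
- In **count-min**, $g_q\equiv1$ and an extra counter holds $L=\sum_j\mathbf F[j]$. The row estimate is $A_q(i)-\frac{L-A_q(i)}{w-1}$.

In both sketches, $\hat{\mathbf F}[i]$ is the median of the $d$ row estimates. We assume nothing further about the signs. Our bounds for count sketch therefore also cover count-min with the plain, uncorrected median.

### 2.3 Width and Depth for Guaranteed Accuracy

The following is Theorem 2 of [1]. The hypotheses, which its printed statement leaves implicit, are discussed in Section 3.1.

**Theorem 1.** *In the setting of Definition 1, let $d=\lceil128\ln n\rceil$. Each of the following holds with probability at least $1-1/n$.*

*(i) Suppose $\rho n=\Omega(\log n)$ and $k=O(n\sqrt{\rho/m})$. Count-min with a suitable width $w=O\big(\frac{n\sqrt\rho}{\epsilon\sqrt m}\big)$ returns all candidates, using a table of $O\big(\frac{n\sqrt\rho}{\epsilon\sqrt m}\log n\log m\big)$ bits.*

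*(ii) Suppose $\rho^2n=\Omega(\epsilon^2m\log n)$ and $k=O\big(\frac{n\rho}{\epsilon^2m}\big)$. Count sketch with a suitable width $w=O\big(\frac{n\rho}{\epsilon^2m}\big)$ returns all candidates, using a table of $O\big(\frac{n\rho}{\epsilon^2m}\log n\log m\big)$ bits.*

Put $t=\sqrt\rho/(\epsilon\sqrt m)$, so that these two widths are $O(nt)$ and $O(nt^2)$. Both parts are special cases of one bound.

**Theorem 2.** *In the setting of Definition 1, let $\kappa=k$ for count sketch and $\kappa=2k/\epsilon$ for count-min. Suppose*
$$w\ \ge\ \max\left\{8\kappa,\ \ 256\,n\min(t,t^2),\ \ \sqrt{\frac{8nd}{\epsilon^2m}}\right\}.\tag{1}$$
*Then, with probability at least $1-ne^{-d/64}$, for every $i$ more than half of the row estimates are within $\epsilon m$ of $\mathbf F[i]$. In particular, $|\hat{\mathbf F}[i]-\mathbf F[i]|\le\epsilon m$ for all $i$.*

Both proofs are in Appendix A.

## 3 Results

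### 3.1 Comparison with the Original Hypotheses

Kockan et al. take $\rho$ constant and $n\gg m$. The failure probability of their $\ell_1$ estimate is $\exp(-2\rho n/m)$, which is polynomially small only if $\rho n=\Omega(m\log n)$. Their $\ell_2$ estimate is left to the reader. The same calculation for $\mathbf F[j]^2\in[0,m^2]$ gives $\exp(-\Theta(\rho^2n/m^2))$, which is polynomially small only if $\rho^2n=\Omega(m^2\log n)$. The conditions on $\rho$ and $n$ in Theorem 1 are weaker than these, respectively.

The sketching theorem quoted in [1] also requires $w=\Omega(k)$. This is exactly our hypothesis in (ii). Our hypothesis in (i) amounts to $w=\Omega(k/\epsilon)$, which is the same for fixed $\epsilon$. When $\epsilon\to0$ the extra factor is unavoidable, because the correction term spreads the mass of the targets over every estimate.

**Proposition 3.** *Let $c=1$ and $d\ge128\ln n$, and let every target have $\rho_{j1}=1$ and $\rho_{j2}=0$. Suppose $w$ satisfies (1) with $\kappa=k$, but $w\le(k-1)/(2\epsilon)$. Then all targets are candidates, yet with probability at least $\frac12-\frac1d-\frac1n$ count-min returns none of them.*

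The proof is in Appendix A. It is not needed for Theorems 1 and 2.

### 3.2 A Narrower Count-Min Sketch

If $\rho^2n=\Omega(\epsilon^2m\log n)$ and $d=\lceil128\ln n\rceil$, Theorem 2 permits count-min to have width $O\big(k/\epsilon+n\rho/(\epsilon^2m)\big)$. When $t<1$ and the second term dominates, this improves Theorem 1(i) by a factor of order $1/t=\epsilon\sqrt{m/\rho}$. The two sketches then have the same width bound.

### 3.3 Contents of the Returned List

As in [1], few low-significance dimensions are returned. Inequality (2) below, applied to the $2m$ bits of one dimension, gives
$$\Pr\big[\,|\mathbf F[j]-\mathbb E\mathbf F[j]|\ge\gamma m\,\big]\le2e^{-\gamma^2m/4}\qquad(\gamma>0).$$
On the event of Theorem 2, every returned dimension has $|\mathbf F[j]|\ge(c-2\epsilon)m$. For $c>2\epsilon$, the expected number of such dimensions in $I$ is at most $2ne^{-(c-2\epsilon)^2m/4}$. Likewise, a target with $|\rho_{j1}-\rho_{j2}|\ge2c$ is a candidate except with probability at most $2e^{-c^2m/4}$.

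## 4 Conclusion

For independent case-control data, the accuracy of both `SkSES` sketches follows from the mean and concentration of one random variable. The proof needs no tail-norm estimates, no worst-case sketching theorem and no randomness in the signs. We have not tuned the constants, and the analysis, like the original, does not cover correlated SNPs.

## Appendix

### A. Proofs

We use the Azuma–Hoeffding inequality [9, 10]: if $X_0,\dots,X_N$ is a martingale with $|X_s-X_{s-1}|\le b_s$, then for $\lambda>0$,
$$\Pr[X_N-X_0\ge\lambda]\le\exp\Big(-\frac{\lambda^2}{2\sum_sb_s^2}\Big).\tag{2}$$

Let $x_j=\mathbf F[j]/(\epsilon m)$, so that $|x_j|\le1/\epsilon$. For $j\in I$, $\mathbf F[j]$ is the difference of two independent $\mathrm{Bin}(m,\rho_j)$ variables. These $x_j$ are therefore independent and centered, and
$$\sum_{j\in I}\mathbb Ex_j^2\le\sum_{j\in I}\frac{2\rho_j}{\epsilon^2m}\le2nt^2 .$$

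#### Proof of Theorem 2

*Proof.* Fix $i$. In units of $\epsilon m$, the error of row $q$ is $Z_q=\sum_ja_{qj}x_j$, where $a_{qi}=0$ and the coefficients depend only on $(h_q,g_q)$. For $j\ne i$ we have $|a_{qj}|=1$ if $h_q(j)=h_q(i)$, which has probability $1/w$. Otherwise $a_{qj}$ is $0$ for count sketch and $-1/(w-1)$ for count-min. For both sketches, then,
$$\mathbb Ea_{qj}^2\le\mathbb E|a_{qj}|\le 2/w .$$
Let
$$S=\sum_{q=1}^d\min(1,|Z_q|).$$
If $S<d/2$, more than half of the rows have $|Z_q|\le1$. By a union bound over $i$, it suffices to show that $\Pr[S\ge d/2]\le e^{-d/64}$.

*Mean.* With $R_q=\sum_{j\in I}a_{qj}x_j$, we have
$$\min(1,|Z_q|)\le\sum_{j\in T}\min(1,|a_{qj}x_j|)+|R_q| .$$
The term of a target has mean at most $\Pr[a_{qj}\ne0]\le1/w$ for count sketch, and at most $\mathbb E|a_{qj}|/\epsilon\le2/(\epsilon w)$ for count-min. The targets thus contribute at most $\kappa/w\le1/8$.

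The $x_j$ in $R_q$ are centered, and independent of each other and of the coefficients. So all cross terms vanish, and
$$\mathbb ER_q^2=\sum_{j\in I}\mathbb Ea_{qj}^2\;\mathbb Ex_j^2\le\frac{4nt^2}{w}.$$
For $t\le1$, (1) now gives $\mathbb E|R_q|\le1/8$. (For $t>1$, where $w>n$, the triangle and Cauchy–Schwarz inequalities give $\mathbb E|R_q|\le\frac2w\sqrt{n\cdot2nt^2}\le1/8$.) Hence $\mathbb ES\le d/4$.

*Concentration.* Reveal the $2mn$ input bits one at a time, and then the $d$ pairs $(h_q,g_q)$ one at a time. The conditional expectations of $S$ form a martingale from $\mathbb ES$ to $S$.

- Flipping a bit of dimension $j$ changes $S$ by at most $\sum_q|a_{qj}|/(\epsilon m)$. The bits are independent and the hash functions are still unrevealed, so the step at this bit is at most the mean of this quantity, which is at most $2d/(\epsilon mw)$.
- Once the data are known, the terms of $S$ are independent and lie in $[0,1]$. The step at each row is therefore at most $1$.

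By the last bound in (1), the squares of these step bounds sum to
$$2mn\Big(\frac{2d}{\epsilon mw}\Big)^2+d=\frac{8nd^2}{\epsilon^2mw^2}+d\le2d .$$
Inequality (2) with $\lambda=d/4$ gives $\Pr[S\ge d/2]\le e^{-d/64}$. □

#### Proof of Theorem 1

*Proof.* For $d=\lceil128\ln n\rceil$, the last term of (1) has order
$$\sqrt{\frac{n\log n}{\epsilon^2m}}=nt\sqrt{\frac{\log n}{\rho n}}=nt^2\sqrt{\frac{\epsilon^2m\log n}{\rho^2n}} .$$
So all three terms of (1) are $O(nt)$ in case (i) and $O(nt^2)$ in case (ii). By Theorem 2, with probability at least $1-1/n$ every candidate has $|\hat{\mathbf F}[i]|\ge(c-\epsilon)m$ and is returned.

The table has $dw$ entries, and [1] allots $O(\log m)$ bits to each. This is enough even if a bucket overflows. A row estimate within $\epsilon m$ of $\mathbf F[i]$ has absolute value at most $2m$, so its entry lies within $2m$ of $0$ for count sketch, or of $L/w$ for count-min. Storing entries modulo $4m+1$ therefore lets us recover every such estimate exactly, and these estimates form a majority. □

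#### Proof of Proposition 3

*Proof.* Every target has $\mathbf F[i]=m$ and is a candidate. The hypotheses give $k\le w/8$ and $\epsilon<1/16$. Apply Theorem 2 to count sketch with $g_q\equiv1$. With probability at least $1-1/n$, every target has $|A_q(i)-m|\le\epsilon m$ in more than half of the rows.

The variable $L-km$ is symmetric, with variance at most $2mn\rho$. By Chebyshev's inequality and the last bound in (1), it lies in $[0,mw/2]$ with probability at least $\frac12-\frac1d$. In that case $km\le L\le5mw/8$.

When both events occur, the count-min estimate in each of those rows satisfies
$$0<\frac{wA_q(i)-L}{w-1}\le m\,\frac{w+\epsilon w-k}{w-1}<(1-\epsilon)m,$$
where the last step uses $k\ge2\epsilon w+1$. The median lies in the same interval, so no target is returned. □
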